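# Adaptive Sampling for Multitask Learning with a Shared Optimal Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask learning draws on many data sources that share an optimal classifier but differ in how much they reveal about it. Suppose the learner may choose which source to sample next. With noiseless labels, about $(d+k)/\epsilon$ samples suffice for $k$ sources and VC dimension $d$. With label noise, it has not been known when this freedom improves on learning each source separately.

We answer this question for every VC class and every Bernstein noise exponent $\beta\in(0,1]$. The answer depends on a combinatorial parameter $w\le d$, the *bouquet dimension*. If $w\ge1$, the sample complexity is $\tilde\Theta(kw/\epsilon^{2-\beta})$ for all large $k$. If $w=0$, which happens exactly when the star number is finite, it is $k^{1-\beta/2}/\epsilon^{2-\beta}+k/\epsilon$, up to logarithms and a class-dependent constant. For halfspaces, separate learning is optimal up to logarithms for every $k$.

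## 1 Introduction

Training data often comes from many places: hospitals, sensors, vendors, or groups of annotators. These sources may agree on the best classifier and still differ greatly in value. One covers a region that the others never see, while another covers the same region with nearly random labels. The learner usually does not know which source matters for the task at hand.

Hanneke and Kpotufe [HK22] proved that this ignorance is costly. Given a fixed data set from each source, no algorithm can in general compete with an oracle that knows how relevant the sources are.

**Our focus.** We let the learner decide where each sample comes from. Without noise this helps a great deal [BHPQ17]. The learner trains on a mixture of the sources, counts its mistakes on each one, and concentrates on those where it fails. With noise, counting mistakes no longer works, since a high error rate can mean either a bad classifier or a noisy source. We ask how much of the benefit survives, and for which hypothesis classes.

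**Our model.** Fix a class $H\subseteq\{0,1\}^{\mathcal X}$ with $|H|\ge3$ and finite VC dimension $d$. Fix constants $\beta\in(0,1]$ and $B\ge3$. An *instance* consists of $k$ distributions $P_1,\dots,P_k$ on $\mathcal X\times\{0,1\}$, called *sources*, such that some $h^*\in H$ minimizes every risk $R_i(h)=P_i(h(X)\ne Y)$ over $H$. Write $E_i(h)=R_i(h)-R_i(h^*)$. As in [HK22], each source satisfies the Bernstein condition
$$P_i(h\ne h^*)\le B\,E_i(h)^\beta\qquad\text{for all }h\in H.\tag{1}$$
For example, Massart noise with flip probability at most $1/3$ gives $\beta=1$.

An algorithm knows $H,\beta,B$. In each round it picks a source and receives an independent sample from it. It must output $\hat h\in H$ with $\max_iE_i(\hat h)\le\epsilon$, with probability at least $0.9$. Let $M(k,\epsilon)$ be the smallest sample budget with which this can be done on all instances.

**Discussion of the model.** A learner that does not know which source resembles its target has to do well on each of them. Section 6 makes this precise. Our lower bounds hold even for *lenient* algorithms. These output arbitrary classifiers $\hat h_1,\dots,\hat h_k$, and need only $\Pr[E_i(\hat h_i)\le\epsilon]\ge0.9$ for each $i$ separately.

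**Our contributions.** Learning each source separately costs $\tilde O(kd/\epsilon^{2-\beta})$. Our results are as follows.

**(1)** We define the bouquet dimension $w\in\{0,\dots,d\}$ and show that $M(k,\epsilon)$ has order
$$\frac{kw}{\epsilon^{2-\beta}}+\frac{k^{1-\beta/2}}{\epsilon^{2-\beta}}+\frac k\epsilon .$$
This holds up to logarithms and a class-dependent factor on the middle term only. Thus, when there are many sources, each costs $w$ dimensions rather than $d$. If $w=0$ and $\beta<1$, the leading term in $1/\epsilon$ is sublinear in $k$. Neither saving is possible with sample sizes fixed in advance.

**(2)** Halfspaces and axis-parallel boxes in two or more dimensions have $w=\Theta(d)$. For them $M(k,\epsilon)=\tilde\Theta(kd/\epsilon^{2-\beta})$ for every $k$, even though the sources share their Bayes classifier.

**(3)** In the worst case over classes, we prove the lower bound $\Omega(kd/\epsilon^{2-\beta})$ with no logarithmic loss. To our knowledge, the strongest earlier lower bounds are for $\beta=1$ and have orders $k\min\{\epsilon^{-2},d/\epsilon\}$ and $k\sqrt d/\epsilon$ [HSJ26]. They leave a polynomial gap when $d\gg1/\epsilon$.

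**Preliminaries and notation.** Constants may depend on $\beta$ and $B$. Tildes hide polylogarithmic factors in $k$, $1/\epsilon$ and the parameters of the class. A *pattern* of a class on a sample is the restriction of one of its members to that sample. By Sauer's lemma, a class with more than $(u+1)^m$ patterns on $u$ points shatters $m+1$ of them. We make the usual measurability assumptions on $H$.

**Map of the paper.** Section 2 treats separate learning, and Section 3 states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 restates them for an unknown target. Related work and open questions are in Sections 7 and 8.

## 2 A warm-up: learning each source separately

Given $n$ independent samples from $P$, let $\hat R$ be the empirical risk and put
$$\Delta(h,g)=\big(\hat R(h)-\hat R(g)\big)-\big(R(h)-R(g)\big).$$
We use a standard consequence of the relative Vapnik–Chervonenkis inequalities (see [BBL05, Section 5]). There is an absolute constant $C_0$ such that, for any class $G$ of VC dimension at most $d$ and any $\delta\le1/2$, with probability at least $1-\delta$,
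$$|\Delta(h,g)|\le C_0\Big(\sqrt{\kappa\,P(h\ne g)}+\kappa\Big)\quad\text{for all }h,g\in G,\qquad \kappa=\frac{d\ln 2n+\ln(1/\delta)}n.\tag{2}$$
For finite $G$, Bernstein's inequality gives (2) with $\kappa=\ln(2|G|/\delta)/n$. Fix $c\in(0,1)$ such that $C_0(\sqrt{(B+2)c}+c)\le1/4$.

**Lemma 1.** *Let $P$ satisfy (1), let $\eta\le1$, and suppose $\kappa\le c\eta^{2-\beta}$. With probability at least $1-\delta$, the set*
$$V=\{h\in H:\ \hat R(h)\le\min_H\hat R+\eta/2\}$$
*contains $h^*$, and all its members have excess risk at most $\eta$. A sample of size $O(d\eta^{\beta-2}\log\frac d{\eta\delta})$ suffices.*

*Proof.* Let $E$ be the excess risk of $h$. Since $E^{\beta/2}\eta^{1-\beta/2}\le E+\eta$, (1) and (2) give $|\Delta(h,h^*)|\le(E+\eta)/4$. Hence $\hat R(h)-\hat R(h^*)\ge\frac34E-\frac14\eta$, which implies both claims. ∎

Apply the lemma to each source with $\eta=\epsilon$ and $\delta=0.1/k$, and output any member of the intersection of the $k$ sets. This gives
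$$M(k,\epsilon)=\tilde O(kd/\epsilon^{2-\beta}).\tag{3}$$

## 3 Bouquets and the main result

A source is expensive if $h^*$ can behave in many ways on it without affecting any other source. The following definition describes when this can happen to many sources at once.

**Definition.** A *bouquet* consists of a *center* $h_0\in H$ and disjoint nonempty finite sets $S_1,\dots,S_J\subseteq\mathcal X$, called *petals*, with the following property. For each $j$, every labeling of $S_j$ is realized by some $h\in H$ that agrees with $h_0$ on all other petals.

- $d_k$ is the largest total size of a bouquet with at most $k$ petals.
- $s_m$ is the supremum of the number of petals in a bouquet whose petals all have size $m$. We set $s_0=\infty$.
- The *bouquet dimension* $w$ is the largest $m$ with $s_m=\infty$.

Then $d_1=d$, $w\le d$ and $d_k\ge kw$. Also, $s_1$ is the star number of Hanneke and Yang [HY15]. So $w=0$ exactly when the star number is finite.

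**Theorem 2.** *Let $\Gamma=d\big((w+1)(s_{w+1}+1)\big)^{1-\beta/2}$. There is $\epsilon_0=\Omega(\log^{-2/\beta}2d)$ such that for all $k\ge1$ and $\epsilon\le\epsilon_0$,*
$$\tilde\Omega\left(\frac{kw+k^{1-\beta/2}}{\epsilon^{2-\beta}}+\frac k\epsilon\right)\ \le\ M(k,\epsilon)\ \le\ \tilde O\left(\frac{kw+\Gamma k^{1-\beta/2}}{\epsilon^{2-\beta}}+\frac k\epsilon\right).$$
*In particular, if $w\ge1$ and $k\ge(\Gamma/w)^{2/\beta}$, then $M(k,\epsilon)=\tilde\Theta(kw/\epsilon^{2-\beta})$.*

**Examples.** Thresholds on the line have $d=1$ and $s_1=2$. So for all $k$ their sample complexity is $\tilde\Theta(k^{1-\beta/2}/\epsilon^{2-\beta}+k/\epsilon)$.

Halfspaces in $\mathbb R^p$ have $w\ge\lfloor p/2\rfloor$. Take petals on the curve $(t,t^2,\dots,t^p)$, with a center that labels them all $0$. If $|Z|\le p/2$, the halfspace $-\prod_{z\in Z}(t-z)^2\ge0$ meets the curve exactly at the parameters in $Z$.

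Boxes in $\mathbb R^p$ also have $w\ge\lfloor p/2\rfloor$. Let the $l$-th point of petal $j$ equal $(j,J+1-j)$ in coordinates $(2l-1,2l)$, and zero elsewhere. The smallest box containing the origin and a subset of one petal contains no other point of any petal. For both classes, Theorem 2 and (3) give contribution (2).

Every pair $w\le d$ occurs. On an infinite domain, allow arbitrary labels on $d-w$ special points and at most $w$ positive labels elsewhere. A petal of size $w+1$ must contain a special point, so $s_{w+1}\le d-w$, while $s_w=\infty$.

## 4 Source selection by pooling and screening

### 4.1 The algorithm

Like the personalized algorithm of [BHPQ17], ours trains on a mixture, retires most of the sources, and repeats. It decides which sources to retire by counting the patterns that the surviving hypotheses have on a small sample. A source with few patterns is cheap to finish. We will show that if too many sources had many patterns, $H$ would contain a large bouquet.

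**Parameters.** Choose $m\le d$ with $s:=s_{m+1}<\infty$, a scale $\alpha\in[\epsilon,\epsilon^\beta]$, and $\delta\le1/2$. Set $T=\lceil\log_6(2k/\delta)\rceil$ and $\delta'=\delta/(8Tk)$. Let $u$ be the least positive integer such that
$$u\alpha\ge6v\log_2(2u+1),\quad\text{where}\quad N=2(u+1)^m,\quad v=\lceil8\log_2N+32\ln(2/\delta')\rceil.\tag{4}$$
Put $r=1/(64(s+1)u)$. Let $n_1$ be the least positive integer such that
$$\frac{\ln(2N/\delta')}{n_1}\le c\epsilon^{2-\beta}\ \ \text{ if }m\ge1,\qquad\quad \frac{d\ln2n_1+\ln(1/\delta')}{n_1}\le\frac{c\epsilon^2}\alpha\ \ \text{ if }\alpha>\epsilon.\tag{5}$$

**Phases.** Initially all sources are active. While some source is active, and for at most $T$ phases, do the following with fresh samples.

1. *Pool.* Let $\bar P$ be the uniform mixture of the active sources. Apply Lemma 1 to $\bar P$, with $\eta=(r/B)^{1/\beta}$ and failure probability $\delta'$, to obtain a set $V$.
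2. *Screen.* Draw a sample $U_i$ of size $u$ from each active source. Call source $i$ *simple* if $V$ has fewer than $N$ patterns on $U_i$.
3. *Retire.* For each simple source $i$, choose one representative in $V$ of each pattern on $U_i$. Let $\pi h$ be the representative with the same pattern as $h$. Draw $n_1$ samples from $P_i$. Define $\tilde R(h)=\hat R(h)$ if $\alpha>\epsilon$, and $\tilde R(h)=\hat R(\pi h)$ if $\alpha=\epsilon$. Record
$$V_i=\{h\in V:\ \tilde R(h)\le\min_V\tilde R+9\epsilon/4\}$$
and make the source inactive.

Finally, output any member of $\bigcap_iV_i$. If a source is still active or the intersection is empty, output an arbitrary member of $H$.

### 4.2 Analysis: upper bound

**Theorem 3.** *With probability at least $1-\delta$, the output satisfies $\max_iE_i(\hat h)\le6\epsilon$. Let $L=\ln\frac{2kd(s+1)}{\epsilon\delta}$ and $\theta=(m+1)(s+1)L^2$. The number of samples is at most*
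$$O(L^3)\cdot\left(\frac{km}{\epsilon^{2-\beta}}+\frac k\epsilon+d\Big(\frac\theta\alpha\Big)^{(2-\beta)/\beta}+\mathbf 1\{\alpha>\epsilon\}\frac{kd\alpha}{\epsilon^2}\right).$$

For $\beta=1$ this is $\tilde O\big((m+1)(k+d(s+1))/\epsilon\big)$.

The proof uses three lemmas. The first, which is the main step, shows that most sources are simple.

**Lemma 4.** *Fix the active sources and a set $V\subseteq H$ such that $\bar P(h\ne h^*)\le r$ for all $h\in V$. Then the expected fraction $q$ of active sources that are not simple is at most $1/6$.*

*Proof.* Consider an auxiliary experiment with $J=8(s+1)$ independent trials. Trial $j$ picks a uniformly random active source and draws a sample $U^j$ of size $u$ from it. Each sample point has marginal law $\bar P$.

With probability $q$, the set $V$ has at least $N$ patterns on $U^j$. Condition on such a $U^j$, and choose one representative of each pattern, using only $U^j$. Discard a representative if it disagrees with $h^*$ at any point of the other $J-1$ samples. Those samples are independent of $U^j$, so each representative is discarded with probability at most $Jur=1/8$.

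By Markov's inequality, with probability at least $3/4$ fewer than half of the representatives are discarded. More than $(u+1)^m$ then remain. By Sauer's lemma they shatter a set $S_j\subseteq U^j$ of size $m+1$. In this case call trial $j$ successful.

The hypotheses that shatter $S_j$ agree with $h^*$ on all other samples. In particular, $S_j$ is disjoint from those samples. So the sets $S_j$ from the successful trials form a bouquet with center $h^*$, and there are never more than $s$ of them. Their expected number is at least $\frac34qJ=6q(s+1)$. Hence $q\le1/6$. ∎

The second lemma says that the representatives of a simple source approximate all of $V$, although $u$ may be much smaller than $d/\alpha$. Its proof is a double-sampling argument, given in the Appendix.

**Lemma 5.** *Fix $V$ and a source $i$. With probability at least $1-\delta'$, either $i$ is not simple, or $P_i(h\ne\pi h)\le\alpha$ for all $h\in V$.*

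**Lemma 6.** *Suppose $h^*\in V$, source $i$ is simple, and $P_i(h\ne\pi h)\le\alpha$ for all $h\in V$. With probability at least $1-2\delta'$, we have $h^*\in V_i$ and $E_i(h)\le6\epsilon$ for all $h\in V_i$.*

*Proof.* Put $e(h)=\tilde R(h)-\hat R(\pi h)-\big(R_i(h)-R_i(\pi h)\big)$. Then
$$\tilde R(h)-\tilde R(h^*)=E_i(h)+\Delta(\pi h,\pi h^*)+e(h)-e(h^*).\tag{6}$$

If $\alpha=\epsilon$, then $|e(h)|=|R_i(h)-R_i(\pi h)|\le\epsilon$. If $\alpha>\epsilon$, then $e(h)=\Delta(h,\pi h)$. In that case (2) and (5) give $|e(h)|\le\epsilon$ for all $h\in V$, except with probability $\delta'$.

If $m=0$, there is only one representative, so $\Delta(\pi h,\pi h^*)=0$. Otherwise, $\alpha\le\epsilon^\beta$ gives
$$P_i(\pi h\ne\pi h^*)\le BE_i(h)^\beta+2\alpha\le(B+2)(E_i(h)+\epsilon)^\beta.$$
Apply the finite form of (2) to the representatives. By (5), except with probability $\delta'$, we get $|\Delta(\pi h,\pi h^*)|\le(E_i(h)+\epsilon)/4$ for all $h\in V$.

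Now (6) gives $\tilde R(h)-\tilde R(h^*)\ge\frac34E_i(h)-\frac94\epsilon$ for all $h\in V$. Both claims follow. ∎

*Proof of Theorem 3.* Every mixture of sources has minimizer $h^*$ and satisfies (1), by Jensen's inequality. So whenever a pooling step succeeds, $V$ contains $h^*$ and meets the hypothesis of Lemma 4.

The failure probabilities in Lemmas 1, 5 and 6 add up to at most $(T+Tk+2k)\delta'\le\delta/2$. Let $A_t$ be the number of sources active after phase $t$, set to zero if any pooling step so far has failed. Lemma 4 gives $\mathbb E A_T\le k6^{-T}\le\delta/2$. Thus, with probability at least $1-\delta$, nothing fails and every source is retired. Then $\bigcap_iV_i$ contains $h^*$, and each of its members has the required accuracy.

It remains to count samples. From (4), $u=O((m+1)L^2/\alpha)$, so $1/r=O(\theta/\alpha)$. There are $O(L)$ phases. In each, pooling uses $O(dL(\theta/\alpha)^{(2-\beta)/\beta})$ samples, and screening uses at most $ku=O(k(m+1)L^2/\epsilon)$. Each source is retired at most once, at cost
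$$n_1=O\big(1+Lm\epsilon^{\beta-2}+\mathbf 1\{\alpha>\epsilon\}Ld\alpha/\epsilon^2\big).$$
Adding these gives the bound. ∎

*Proof of the upper bound in Theorem 2.* Take $m=w$ and $\delta=0.1$. Let $\alpha_0=\theta^{1-\beta/2}k^{-\beta/2}\epsilon^\beta$, so that
$$d\Big(\frac\theta{\alpha_0}\Big)^{(2-\beta)/\beta}=\frac{kd\alpha_0}{\epsilon^2}=\frac{d(k\theta)^{1-\beta/2}}{\epsilon^{2-\beta}}.$$
If $\alpha_0>\epsilon^\beta$, this quantity exceeds $kd/\epsilon^{2-\beta}$, and (3) suffices. Otherwise apply Theorem 3 with $\alpha=\max\{\epsilon,\alpha_0\}$. Finally, replace $\epsilon$ by $\epsilon/6$. ∎

## 5 Lower bounds

### 5.1 One test per source

We first reduce the problem to testing each source, in the manner of [HSJ26]. Call a classifier *good* for source $i$ if its excess risk there is at most $\epsilon$.

**Lemma 7.** *Give each source a null prior, and give each source in a set $I$ an alternative prior as well. Under $Q_0$, draw all sources independently from their null priors. Under $Q_i$, use the alternative prior for source $i$ instead. Suppose these draws always give valid instances. For each $i\in I$, suppose there are a set $G_i$ of classifiers and a number $n_i\ge0$ such that:*

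1. *under $Q_0$, every good classifier for source $i$ lies in $G_i$;*
2. *under $Q_i$, with probability at least $0.9$ no member of $G_i$ is good for source $i$;*
3. *the laws of $\lfloor n_i\rfloor$ samples from source $i$ under $Q_0$ and $Q_i$ are within total variation distance $0.1$.*

*Then every lenient algorithm has budget at least $0.6\sum_{i\in I}n_i$.*

*Proof.* Let $N_i$ be the number of samples taken from source $i$, and let $F=\{N_i\le n_i,\ \hat h_i\in G_i\}$. This event is determined by the first $\lfloor n_i\rfloor$ samples of source $i$, the sample streams of the other sources, and the algorithm's coins. The last two are independent of source $i$ and have the same law under $Q_0$ and $Q_i$. So $Q_0(F)\le Q_i(F)+0.1\le0.3$. Since $Q_0(\hat h_i\in G_i)\ge0.9$, we get $Q_0(N_i>n_i)\ge0.6$. Now sum the expectations of the $N_i$ under $Q_0$. ∎

### 5.2 Analysis: lower bound from a bouquet

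Let $\ell=\lceil2\log_2d\rceil+11$ and $\Lambda=200\ell^2+1$. Define $\epsilon_0$ by $(8\epsilon_0)^\beta(2+\Lambda)=1$.

**Theorem 8.** *For $\epsilon\le\epsilon_0$, every lenient algorithm has budget*
$$\Omega\left(\frac{d_k-1}{\epsilon^{2-\beta}\log^42d}\right).$$

We assign one petal to each source. The difficulty is to flip the Bayes labels on most of a petal without this being visible in a small sample. We do so by matching moments. The following claim is proved in the Appendix.

**Claim 9.** *There are distributions $\nu_0$ on $[1,\Lambda]$ and $\nu_1$ on $\{-1\}\cup[1,\Lambda]$ that have the same first $\ell$ moments and satisfy $\nu_1(\{-1\})\ge0.97$.*

*Proof of Theorem 8.* Take a bouquet of total size $d_k$ with at most $k$ petals. Remove one point $x_0$ from one petal, and use only hypotheses that agree with the center $h_0$ at $x_0$. Assign the remaining nonempty petals to distinct sources. Any other source is a point mass on $(x_0,h_0(x_0))$.

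*The priors.* Set $\tau=8\epsilon$, $a=\tau^\beta$ and $\gamma=\tau^{1-\beta}$. Consider a source whose petal $S$ has size $m$. Draw $(\xi_x)_{x\in S}$ independently, from $\nu_0$ under the null prior and from $\nu_1$ under the alternative. Assign the weights
$$(x_0,h_0(x_0))\mapsto1,\qquad(x,h_0(x))\mapsto\frac am(1+\gamma\xi_x),\qquad(x,1-h_0(x))\mapsto\frac am\qquad(x\in S).$$
Divide by the total weight $W$, which lies in $[1,2]$ because $\epsilon\le\epsilon_0$.

*Validity.* The Bayes label differs from $h_0$ exactly where $\xi_x=-1$. This happens on at most one petal, so the bouquet supplies a common Bayes classifier $h^*\in H$. Suppose a classifier $f$ disagrees with $h^*$ on a fraction $z$ of $S$. Its excess risk $E$ satisfies
$$E\ge\frac{\tau z+\mathbf 1\{f(x_0)\ne h^*(x_0)\}}W\ge4\epsilon z+\tfrac12\mathbf 1\{f(x_0)\ne h^*(x_0)\}.\tag{7}$$
A point $x\in S$ has mass $a(2+\gamma\xi_x)/(mW)$, and an error there costs $a\gamma|\xi_x|/(mW)$. Hence
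$$P(f\ne h^*)\le2az/W+E\le2(\tau z/W)^\beta+E\le3E^\beta,$$
which is (1).

*The test.* Let $G_i$ consist of the classifiers that differ from $h_0$ on at most a quarter of $S$. By (7), good classifiers have $z\le1/4$. This gives condition 1 of Lemma 7. Under the alternative, Markov's inequality shows that with probability at least $0.91$, $h^*$ differs from $h_0$ on at least two thirds of $S$. This gives condition 2.

*Indistinguishability.* Let $n_i=m/(60\tau^{2-\beta}\Lambda^2)$ and $n=\lfloor n_i\rfloor$. We may assume $n\ge1$. Draw a Poisson number of samples with mean $60nW$. By Chebyshev's inequality, there are fewer than $n$ with probability at most $0.02$. Otherwise, ordering them at random and keeping the first $n$ gives an ordinary sample. So it suffices to show that the laws of the counts under the two priors are within distance $0.06$.

Given $\xi$, the counts are independent Poisson variables, with means $60n$ times the weights. Only the count of $(x,h_0(x))$ depends on $\xi_x$. Its mean is $\lambda(1+\gamma\xi_x)$, where $\lambda=60na/m$. Our choice of $n$ ensures $\lambda\gamma^2\Lambda^2\le1$.

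Let $f_\xi$ be the density of $\mathrm{Poi}(\lambda(1+\gamma\xi))$ with respect to $\mathrm{Poi}(\lambda)$. Under the latter law, $\mathbb E f_\xi f_{\xi'}=\exp(\lambda\gamma^2\xi\xi')$. Expanding the exponential and using Claim 9,
$$\mathbb E\Big(\int f_\xi\,d(\nu_0-\nu_1)\Big)^2=\sum_{j>\ell}\frac{(\lambda\gamma^2)^j}{j!}\Big(\int\xi^j\,d(\nu_0-\nu_1)\Big)^2\le\sum_{j>\ell}\frac4{j!}\le2^{3-\ell}.$$
By Cauchy–Schwarz, the two laws of this count are within distance $2^{(1-\ell)/2}\le1/(32d)$. The counts are independent across $x$ under each prior, and $m\le d$. So the total distance is at most $1/32$, and condition 3 holds.

The petal sizes add up to $d_k-1$, so Lemma 7 completes the proof. ∎

### 5.3 Analysis: lower bound from two hypotheses

**Theorem 10.** *For $\epsilon\le\epsilon_0$, every lenient algorithm has budget $n=\Omega(k^{1-\beta/2}/\epsilon^{2-\beta}+k/\epsilon)$.*

*Proof.* Since $|H|\ge3$, some two hypotheses agree at a point $x_0$ and differ at a point $x_1$. Let $P(a,e)$ put mass $1-a$ on $x_0$ with their common label, and masses $(a+e)/2$ and $(a-e)/2$ on $(x_1,1)$ and $(x_1,0)$. The sign of $e$ determines which of the two is Bayes optimal, and an error at $x_1$ costs $|e|$. Condition (1) holds whenever $a\le\min\{1/2,|e|^\beta\}$.

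Run the algorithm with all sources equal to some reference distribution, which need not satisfy (1). Some source $i$ receives at most $n/k$ samples in expectation. For some sign $\sigma$, the label $\hat h_i(x_1)$ matches $\sigma$ with probability at most $1/2$. On any valid instance where source $i$ has $e=2\sigma\epsilon$, this probability is at least $0.9$. By Pinsker's inequality, the KL divergence from the reference run to the run on that instance is at least $0.32$. We apply this twice, using the chain rule.

First take the reference $P(0,0)$, and change only source $i$, to $P(2\epsilon,2\sigma\epsilon)$. The divergence is at most $\frac nk\ln\frac1{1-2\epsilon}\le4\epsilon n/k$. So $n=\Omega(k/\epsilon)$.

Next let $a=(\epsilon/\sqrt k)^\beta$. We must show $n=\Omega(ka/\epsilon^2)$. If $a<4\epsilon$, this follows from the first bound. Otherwise take the reference $P(a,0)$. Change source $i$ to $P(a,2\sigma\epsilon)$, and all other sources to $P(a,\sigma\epsilon/\sqrt k)$. This is a valid instance. For $|e|\le a/2$,
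$$\mathrm{KL}\big(P(a,0)\,\|\,P(a,e)\big)=-\tfrac a2\ln(1-e^2/a^2)\le e^2/a.$$
So the divergence between the runs is at most $5n\epsilon^2/(ka)$, as required. ∎

Since $d_k\ge kw$, Theorems 8 and 10 prove the lower bound in Theorem 2.

**Fixed sample sizes.** If the sample sizes are fixed in advance, some source gets at most $n/k$ samples. Put the hard instances for $k=1$ on that source, and make all other sources point masses at $x_0$. The same proofs give $n/k=\tilde\Omega(d/\epsilon^{2-\beta})$. So for such algorithms, (3) is tight up to logarithms for every class.

### 5.4 The worst case over classes

**Theorem 11.** *For all $k\ge1$ and $d\ge8$, there is a class of VC dimension $d$ on which every lenient algorithm has budget $\Omega(kd/\epsilon^{2-\beta})$, for all $\epsilon\le1/16$. This holds even if the marginals on $\mathcal X$ are known.*

*Proof.* The domain consists of a point $x_0$ and $k$ blocks $\{i\}\times\{0,1\}^{2^d}$. The class consists of $h_0\equiv0$ and the functions $h_{i,j}$ for $i\le k$ and $j\le2^d$. Here $h_{i,j}(i,z)=z_j$, and $h_{i,j}=0$ outside block $i$. A shattered set lies in one block, where there are at most $2^d+1$ patterns. Any $d$ points of a block whose coordinates list all $2^d$ patterns are shattered. So the VC dimension is $d$.

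Set $\tau=16\epsilon$, $a=\tau^\beta$ and $\gamma=\tau^{1-\beta}$. Source $i$ puts mass $1-a$ on $(x_0,0)$ and mass $a$ on block $i$. Within the block, the coordinates of $z$ are independent Bernoulli$(1/4)$ variables. Under the null, $\mathbb E[2Y-1\mid z]=-\gamma/2$. Under the alternative, $j$ is drawn uniformly and $\mathbb E[2Y-1\mid z]=\gamma(2z_j-1)$.

The common Bayes classifier is $h_0$ or $h_{i,j}$, respectively. A hypothesis with excess risk $E$ disagrees with it on mass at most $\min\{a,2E/\gamma\}\le(2E)^\beta$. So (1) holds.

Let $G_i$ consist of the classifiers that predict $1$ with conditional probability at most $1/8$ on block $i$. Under the null, every classifier outside $G_i$ has excess risk greater than $(\tau/2)/8=\epsilon$. Under the alternative, every member of $G_i$ has excess risk at least $\tau(1/4-1/8)=2\epsilon$.

Let $f_j$ be the one-sample likelihood ratio of alternative $j$ to the null. Within the block, the label has the same marginal law in both cases. Under the null, the label and the coordinates of $z$ are mutually independent. Therefore $\mathbb Ef_jf_{j'}=1$ for $j\ne j'$, while
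$$\mathbb Ef_j^2=1+a\,\frac{3\gamma^2/4}{1-\gamma^2/4}\le1+\tau^{2-\beta}.$$
For at most $n_i=d/(4\tau^{2-\beta})$ samples, the $\chi^2$ divergence of the mixture from the null is at most $2^{-d}e^{d/4}<0.04$. So the total variation distance is at most $0.1$, and Lemma 7 applies. ∎

If $d\ge\log k$, separate learning with the finite form of (2) uses $O(kd/\epsilon^{2-\beta})$ samples on this class. It is then optimal up to a constant factor.

## 6 The transfer objective

In [HK22], performance is measured on a target distribution $\mathcal D$ that also has minimizer $h^*$. Source $i$ has *transfer exponent* $\rho$ if $E_{\mathcal D}(h)\le2E_i(h)^{1/\rho}$ for all $h\in H$ (we fix their constant at $2$). Suppose that no target samples are available.

**Corollary 12.** *Let $\rho\ge1$ and $\epsilon\le\epsilon_0$. Suppose that some unknown source has transfer exponent $\rho$.*

*(a) With $M(k,\epsilon)$ samples and no knowledge of $\rho$, one can achieve $E_{\mathcal D}(\hat h)\le2\epsilon^{1/\rho}$ with probability at least $0.9$.*

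*(b) Any algorithm that achieves $E_{\mathcal D}(\hat h)\le\frac14\epsilon^{1/\rho}$ with probability at least $0.9$ on all such instances obeys the lower bound of Theorem 2.*

*Proof.* Part (a) is immediate. For part (b), recall how the proofs of Theorems 8 and 10 use the guarantee on source $i$. They need only that the output errs on a fraction $z\le1/4$ of a set $S$, which is a petal or $\{x_1\}$. In those instances,
$$E_i(h)\ge\epsilon z+\tfrac12\mathbf 1\{h(x_0)\ne h^*(x_0)\}.$$
Let $\mathcal D$ be labeled by $h^*$ without noise. Let it spread mass $\epsilon^{1/\rho}$ uniformly over $S$ and put the rest on $x_0$. If $h$ errs at $x_0$, then $E_{\mathcal D}(h)\le1\le2E_i(h)^{1/\rho}$. Otherwise $E_{\mathcal D}(h)=\epsilon^{1/\rho}z\le E_i(h)^{1/\rho}$. So source $i$ has exponent $\rho$, and the guarantee on $\mathcal D$ forces $z\le1/4$. ∎

An oracle that spends all $n$ samples on the right source achieves the rate $(d/n)^{1/((2-\beta)\rho)}$, up to logarithms. Without the oracle, and for large $n$, the optimal rate is $(kw/n)^{1/((2-\beta)\rho)}$ when $w\ge1$ and $k$ is large. When $w=0$, it is $(\sqrt k\,n^{-1/(2-\beta)}+k/n)^{1/\rho}$. Both rates hold up to logarithms, and the second also up to a class-dependent constant.

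## 7 Related work

Our assumptions on the sources come from Hanneke and Kpotufe [HK22]. Hanneke and Xu [HX26] extend their impossibility theorem to arbitrarily large samples per source. In both papers the data sets are given, and the oracle only chooses which ones to use.

For noiseless labels, adaptive sampling gives $\tilde O((d+k)/\epsilon)$ [BHPQ17]. In agnostic multi-distribution learning, $\tilde O((d+k)/\epsilon^2)$ samples suffice to compete with $\min_h\max_iR_i(h)$ [Pen24, ZZC+24]. That benchmark is set by the noisiest source, so it does not control the excess risk on the others. Worst-case excess risk was proposed as an objective in [AZ22].

The closest work is that of Hanashiro, Shetty and Jaillet [HSJ26] on bounded noise. They identify the cost of certifying a classifier on each source as the obstacle, and show that it makes the dependence on $k$ multiplicative. We determine this cost for each class when there are many sources, and we cover all $\beta\in(0,1]$.

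Several of our tools have earlier sources. Pairing a test on pooled data with a test for each source appears in the composite stopping rules of [AAKS13], for a single multiple-choice question. Lemma 5 is a data-dependent VC bound of the kind developed in [SBWA98]. Moment matching for positivity testing appears in [JN02], and Claim 9 is an explicit variant of the Chebyshev construction in [WY19]. Bouquets generalize the star sets of [HY15]. We are not aware of an earlier use of bouquets, or of Lemma 4.

## 8 Open questions

**Few sources.** When $w\ll d$ and $k$ is below the threshold in Theorem 2, our bounds can differ by a factor polynomial in the class parameters. We do not know whether $d_k$ determines the sample complexity in this range. When $w=0$, we also do not determine how the coefficient of $k^{1-\beta/2}$ depends on the class.

**Extended models.** Our algorithm needs to know $\beta$ and $B$, and we have not addressed its running time. At $\beta=0$, pooling need not shrink the disagreement between hypotheses, so the cost per source may depend on a different parameter.

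## Appendix: missing proofs from Sections 4 and 5

*Proof of Lemma 5.* Write $U=U_i$, and draw an independent sample $U'$ of size $u$. Let $F$ be the event that both of the following hold:

- $V$ has fewer than $N$ patterns on $U$;
- some $h,g\in V$ agree on $U$ but differ in at least $u\alpha/2$ positions of $U'$.

Since $u\alpha\ge8$, Chebyshev's inequality shows that the failure probability in the lemma is at most $2\Pr[F]$. Pair up the positions of $U$ and $U'$, and condition on the unordered pairs. Each pair then sends one of its two points to $U$, independently and uniformly. There are two cases.

Suppose $V$ shatters $v$ points of the double sample. Choose at least $v/2$ of them that lie in distinct pairs. By the Chernoff bound, except with probability $e^{-v/32}\le\delta'/2$, more than $v/8\ge\log_2N$ of these fall in $U$. Then $V$ has at least $N$ patterns on $U$, and $F$ does not occur.

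Otherwise, $V$ has at most $(2u+1)^v$ patterns on the double sample. A fixed pair of patterns witnesses $F$ with probability at most $2^{-u\alpha/2}$. By (4), the union bound is at most
$$(2u+1)^{2v}2^{-u\alpha/2}\le(2u+1)^{-v}\le\delta'/2.$$
So $\Pr[F]\le\delta'/2$. ∎

*Proof of Claim 9.* For $-\ell<j\le\ell$, let
$$z_j=\frac1{100}+\ell^2\sin^2\frac{\pi j}{2\ell}.$$
Let $q$ be a polynomial of degree at most $\ell$. Then $(q(z_j)-q(0))/z_j$ is a trigonometric polynomial in $\pi j/\ell$ of degree less than $\ell$. Its sum against $(-1)^j$ therefore vanishes. Let $Z_0$ and $Z_1$ be the sums of $1/z_j$ over even and odd $j$, respectively. We obtain
$$\sum_{j\text{ even}}\frac{q(z_j)}{z_j}=(Z_0-Z_1)\,q(0)+\sum_{j\text{ odd}}\frac{q(z_j)}{z_j}.$$
We have $Z_0\ge1/z_0=100$. Since $z_j\ge j^2$, we also have $Z_1\le\pi^2/4<3$. After division by $Z_0$, the two sides are the expectations of $q$ under two probability distributions. The second has an atom of mass at least $0.97$ at $0$. Their images under $z\mapsto200z-1$ are the required $\nu_0$ and $\nu_1$. ∎
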